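\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf A short proof of the GroupLiNGAM criterion\\for exogenous sets of variables}
\vspace{8mm}
\begin{quote}
{\small {\bf Abstract:} The GroupLiNGAM method of Kawahara, Bollen, Shimizu and Washio rests on one criterion: a set of variables is exogenous exactly when it is independent of the residuals of the other variables regressed on it. We give a short, self-contained proof, in which the only analytic step is a triangle inequality at the maximum of a measure of non-Gaussianity. The criterion is false as originally worded, so we also make its hypotheses precise. For blocks that cannot be divided further, it holds for all connection strengths if no block has a Gaussian direction, and for almost all connection strengths under the original assumption that each external influence is non-Gaussian. Counterexamples show that these qualifications cannot be dropped.}
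\end{quote}
\vspace{5mm}
\end{center}

\section{Introduction}
\label{se:intro}

Covariances alone seldom determine the causal order of a linear model, but non-Gaussian noise often does \cite{SHHK06}. Kawahara, Bollen, Shimizu and Washio \cite{KBSW10} carried this principle from directed acyclic graphs (DAGs) to ordered blocks of variables, with dependent noise allowed inside each block. Their main result \cite[Lemma~3]{KBSW10} characterizes an exogenous set by its independence from regression residuals. The hard direction is that independence implies exogeneity. The argument printed for it takes for granted that the set is independent of the external influences of the other variables, which is essentially the conclusion. Entner and Hoyer \cite{EH12} state a version for known groups, with the proof in an online appendix that we have not seen.

For a single variable in a DAG, a complete proof without faithfulness is given in \cite{SIS11}. It quotes the Darmois--Skitovich theorem, whose classical proof uses finite differences and Marcinkiewicz's theorem (see \cite{For26}). Theis \cite{The04} found a simpler route to independent component analysis through the Hessian of a log-density or log-characteristic function, and Gutch and Theis \cite{GT12} proved the uniqueness theorem for independent subspaces, which is the setting that blocks require. Recently, scalar sources and their causal orders have been identified through strict subadditivity of the Wasserstein distance to the Gaussian \cite{LAH26} (see also \cite{JBB26}); there strictness comes from uniqueness of optimal transport maps.

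In this paper, we prove the criterion with none of these tools. We maximize the function
\[
D(h)=\frac{\bigl|\E\exp(\mathrm{i}h)-\exp(-\E h^2/2)\bigr|}{\E h^2}
\]
over linear combinations $h$ of the variables, and observe that a maximizer cannot be a sum of two independent nonzero combinations. The rest is linear algebra. Finding independent components by maximizing non-Gaussianity, and passing to the orthogonal complement of those found, are old ideas \cite{Don81,Hub85,DL95}. The ratio $D$ and its subadditivity come from the Fourier metric of \cite{GTW95,GJT02}. The content of our Lemma~\ref{le:pure} is close to \cite{GT12}. What we contribute is its short proof, in which strictness is automatic, and the deduction of the criterion from it.

The literal statement of \cite[Lemma~3]{KBSW10} cannot be proved, for two reasons. First, it ignores sets that cut through a block. An exogenous set has to be a union of blocks, and blocks have to be taken as small as possible. Second, non-Gaussian influences in one block may have a Gaussian linear combination, and then even a correlation-faithful model can be reversible. We treat this in two ways. Theorem~\ref{th:main} excludes such combinations and needs no faithfulness. Proposition~\ref{pr:generic} keeps the original non-Gaussianity assumption and uses a form of faithfulness that holds for almost all parameters. For DAGs, none of these issues arises, and Theorem~\ref{th:main} contains the original statement.

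Sect.~\ref{se:model} fixes the model. Sect.~\ref{se:ident} proves the criterion and the correctness of the search based on it. Sect.~\ref{se:generic} treats componentwise non-Gaussianity, Sect.~\ref{se:examples} gives the counterexamples, and Sect.~\ref{se:conclusion} concludes.

\section{GroupLiNGAM model}
\label{se:model}

Partition $V=\{1,\ldots,p\}$ into ordered blocks $K(1),\ldots,K(m)$, and let $l(i)$ be the index of the block containing $i$. The model is
\begin{equation}
\label{eq:model}
\bx=B\bx+\be,\qquad b_{ij}=0\ \text{ if } i=j \text{ or } l(j)>l(i),
\end{equation}
where the vectors of external influences $\be_{K(1)},\ldots,\be_{K(m)}$ are mutually independent, with zero means and finite variances. Throughout, $I-B$ and the covariance matrix of $\bx$ are invertible. (In \cite{KBSW10}, full rank of covariances is regarded as a consequence of faithfulness.) The letter $S$ denotes a nonempty proper subset of $V$, and $\bar S=V\setminus S$. We write $B_{S,\bar S}$ for the submatrix with rows $S$ and columns $\bar S$, and $B_S=B_{S,S}$. In Sect.~\ref{se:ident}, non-Gaussianity means the following:
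\begin{equation}
\tag{NG}
\text{for each $l$, no nonzero linear combination of $\be_{K(l)}$ is Gaussian.}
\end{equation}
For a DAG, where all blocks are singletons, this says that each $e_i$ is non-Gaussian.

Let $H$ be the space of linear combinations of $x_1,\ldots,x_p$, with inner product $\langle g,h\rangle=\E gh$. Both $\bx$ and $\be$ are bases of $H$, which is the orthogonal sum of the spaces $E_l=\spn\be_{K(l)}$. Let $Q_l$ be the orthogonal projection onto $E_l$, and put
\[
\varepsilon_i=Q_{l(i)}x_i .
\]
Since $I-B$ is block-triangular, $\beps_K=(I-B_K)^{-1}\be_K$ for every block $K$. Hence $\beps_{K(l)}$ is a basis of $E_l$. It is what remains of $\bx_{K(l)}$ once the earlier blocks are regressed out.

\section{Model identification}
\label{se:ident}

\subsection{Identifying exogenous sets by maximizing non-Gaussianity}
\label{ss:exogenous}

We begin with the two properties that the criterion compares.

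\begin{definition}[exogenous set]
\label{def:exogenous}
The set $S$ is exogenous if it is a union of blocks and $B_{S,\bar S}=0$.
\end{definition}

The first requirement is not written in \cite{KBSW10}, but the proof there uses the independence of $\be_S$ and $\be_{\bar S}$ that it provides.

\begin{definition}[separating set, indivisible block]
\label{def:separating}
The set $S$ separates $\bx$ if $\bx_S$ is independent of the residual vector $\br^{(S)}$ of the least-squares regression of $\bx_{\bar S}$ on $\bx_S$. A block $K$ is indivisible if no nonempty proper subset of $K$ separates $\beps_K$ in the same sense.
\end{definition}

Under (NG), indivisibility is a normalization and does not restrict the law of $\bx$. Indeed, write $\bx_K=\by_K+\beps_K$, with $\by_K$ linear in the earlier blocks. If $\beps_{K\setminus T}=C\beps_T+\boldsymbol{\eta}$ with $\boldsymbol{\eta}$ independent of $\beps_T$, then the equations
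\[
\bx_T=\by_T+\beps_T,\qquad
\bx_{K\setminus T}=C\bx_T+(\by_{K\setminus T}-C\by_T)+\boldsymbol{\eta}
\]
replace $K$ by two blocks, and (NG) still holds.

We say that an orthogonal projection $P$ on $H$ \emph{splits} if the families of random variables $PH$ and $(I-P)H$ are independent. For example, every $Q_l$ splits. We call $h\in H$ \emph{pure} if $Ph\in\{0,h\}$ for every splitting $P$. The proof consists of the following lemma and theorem.

\begin{lemma}
\label{le:pure}
Let $G$ be the space of elements of $H$ orthogonal to all pure elements. Then every splitting projection maps $G$ into $G$, and every element of $G$ is Gaussian.
\end{lemma}

\begin{proof}
A splitting projection is self-adjoint and preserves the span of the pure elements, so it preserves $G$. Put $\varphi(h)=\E\exp(\mathrm{i}h)$ and $\gamma(h)=\exp(-\|h\|^2/2)$. The function $D(h)=|\varphi(h)-\gamma(h)|/\|h\|^2$ is continuous on $G\setminus\{0\}$. It tends to $0$ at infinity because its numerator is at most $2$. It tends to $0$ at the origin because $\varphi(h)$ and $\gamma(h)$ are both $1-\|h\|^2/2+o(\|h\|^2)$.

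If $G$ has a non-Gaussian element, then $D$ is not identically zero, so it attains a maximum $M>0$ at some $g\in G\setminus\{0\}$. This $g$ is not pure, since it is not orthogonal to itself. Hence, for some splitting $P$, the elements $a=Pg$ and $b=g-Pg$ of $G$ are both nonzero. They are independent and orthogonal, so
\begin{align*}
M\|g\|^2&=|\varphi(a)\varphi(b)-\gamma(a)\gamma(b)|\\
&\le|\varphi(a)-\gamma(a)|+\gamma(a)\,|\varphi(b)-\gamma(b)|\\
&\le M\|a\|^2+\gamma(a)M\|b\|^2\;<\;M\|g\|^2,
\end{align*}
because $\gamma(a)<1$. This is a contradiction.
\end{proof}

We say that $S$ \emph{cuts} a block if both $S$ and $\bar S$ meet it.

\begin{theorem}
\label{th:main}
Assume the model \eqref{eq:model} with {\em (NG)}, and that any block cut by $S$ is indivisible. Then $S$ is exogenous if and only if $\bx_S$ is independent of $\br^{(S)}$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $U=\spn\bx_S$. The entries $(I-P)x_j$ of $\br^{(S)}$ span $U^\perp$, so $S$ separates $\bx$ if and only if $P$ splits.

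If $S$ is exogenous, then $\be_S=(I-B_S)\bx_S$, so $U=\spn\be_S$ by dimension. Hence $U^\perp=\spn\be_{\bar S}$, and $P$ splits.

Conversely, let $P$ split. By Lemma~\ref{le:pure}, each $Q_lG$ consists of Gaussian elements of $E_l$, so it is zero by (NG). Thus $G=0$, and the pure elements span $H$. They are eigenvectors of $P$ and of every $Q_l$, so $P$ commutes with every $Q_l$. Therefore $\varepsilon_i=Q_{l(i)}x_i\in U$ for all $i\in S$, and by dimension
\begin{equation}
\label{eq:span}
U=\spn\beps_S .
\end{equation}
Suppose that $S$ cuts a block $K$, and put $T=S\cap K$. The residuals of $\beps_{K\setminus T}$ on $\beps_T$ are orthogonal to $\beps_T$ and to every $\varepsilon_i$ with $i\notin K$. By \eqref{eq:span} they lie in $U^\perp$, so they are jointly independent of $\beps_T$, contrary to indivisibility. Hence $S$ is a union of blocks, and \eqref{eq:span} reads $U=\spn\be_S$. The entries of
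\[
B_{S,\bar S}\,\bx_{\bar S}=(I-B_S)\bx_S-\be_S
\]
therefore lie in $\spn\bx_S$. As $\bx$ is a basis, $B_{S,\bar S}=0$.
\end{proof}

Thus the criterion holds for every union of blocks, and for every set $S$ once the blocks are indivisible. No density, no higher moment and no faithfulness is required.

\subsection{Correctness of the recursive search}
\label{ss:search}

With exact independence tests, the search of \cite{KBSW10} runs as follows. If no set separates the current vector, it outputs the current index set as one group. Otherwise it picks any separating set $S$, and calls itself first on $\bx_S$ and then on $\br^{(S)}$. The reduction in the next proof is the one in \cite[Lemma~4]{KBSW10}.

\begin{corollary}
\label{co:search}
Assume {\em (NG)} and that all blocks are indivisible. Then the search outputs exactly the blocks, in an order that makes $B$ lower block-triangular.
\end{corollary}

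\begin{proof}
We use induction on $m$. If $m=1$, then $\bx=\beps$ and no set separates. If $m>1$, then $K(1)$ separates, so the search picks some $S$, which is exogenous by Theorem~\ref{th:main}. Take the rows $S$ of \eqref{eq:model}, and apply $I-P$ to the rows $\bar S$. This gives
\[
\bx_S=B_S\bx_S+\be_S,\qquad \br^{(S)}=B_{\bar S}\,\br^{(S)}+\be_{\bar S}.
\]
Both models have fewer blocks, and each block keeps its $B_K$, $\be_K$ and $\beps_K$. The induction hypothesis applies to both, and $B_{S,\bar S}=0$ allows $S$ to come first.
\end{proof}

\section{Generic approach for componentwise non-Gaussianity}
\label{se:generic}

We now drop (NG) and assume only, as in \cite{KBSW10}, that each $e_i$ is non-Gaussian. Fix the blocks, the vector $\be$, and a graph, that is, a set $F$ of positions $(i,j)$ with $i\ne j$ and $l(j)\le l(i)$. Let $\Omega\subseteq\R^F$ be the open set of matrices $B$ supported in $F$ with $I-B$ invertible. The space $H=\spn\be$, its splitting projections and its pure elements do not depend on $B$.

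Correlation-faithfulness in \cite{KBSW10} asks that correlations and conditional correlations, which we read as partial correlations, vanish only when the graph forces them to. We ask the same of the independence that is tested. Call $B\in\Omega$ \emph{separation-faithful} if every set that separates $\bx$ for $B$ does so for all matrices in $\Omega$.

\begin{proposition}
\label{pr:generic}
Assume that each $e_i$ is non-Gaussian. Then Theorem~\ref{th:main} holds without {\em (NG)} for every separation-faithful $B$. Moreover, Lebesgue-almost every $B\in\Omega$ is separation-faithful.
\end{proposition}

\begin{proof}
Neither Lemma~\ref{le:pure} nor the proof that exogenous sets separate used (NG). Let $S$ separate $\bx$ for a separation-faithful $B$. Then $S$ also separates for the block-diagonal part of $B$. For that matrix, $\beps$ is unchanged and $\bx=\beps$. So \eqref{eq:span} holds, and $S$ is a union of blocks as before.

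Suppose that $(i,j)\in F$ with $i\in S$ and $j\in\bar S$. Then $S$ separates for the matrix whose only nonzero entry is $b_{ij}=1$. For this matrix, $U$ is spanned by $e_i+e_j$ and the $e_k$ with $k\in S\setminus\{i\}$, so $U\cap\spn\be_{\bar S}=0$. A nonzero pure $h$ lies in $\spn\be_S$ or in $\spn\be_{\bar S}$. In the first case, $h\perp e_j$. In the second, $h\notin U$, so $h\perp U$ by purity, and $\langle h,e_j\rangle=\langle h,e_i+e_j\rangle=0$. Hence $e_j\in G$, and $e_j$ is Gaussian by Lemma~\ref{le:pure}. This contradiction shows that $B_{S,\bar S}=0$.

For the last assertion, identify $H$ with $\R^p$ through an orthonormal basis $\bz$. The function $\Lambda(t)=\E\exp(t^T\bz-|\bz|^2)$ is real analytic on $\R^p$. Up to a constant, it is the moment generating function of the law of $\bz$ reweighted by $\exp(-|\bz|^2)$. For an orthogonal projection $P$, this weight is a product of positive functions of $P\bz$ and $(I-P)\bz$, so it neither creates nor destroys their independence. Thus $P$ splits if and only if
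\begin{equation}
\label{eq:mgf}
\Lambda(t)\Lambda(0)=\Lambda(Pt)\Lambda(t-Pt)\qquad\text{for all }t\in\R^p .
\end{equation}
Writing $\bx_S=L\bz$, the projection onto $\spn\bx_S$ is $P(B)=L^T(LL^T)^{-1}L$, a bounded rational function of $B\in\Omega$. Suppose that $S$ separates for a set of $B$ of positive measure. A real analytic function on a ball that vanishes on a set of positive measure is zero, so \eqref{eq:mgf} holds for $P(B)$ throughout some ball in $\Omega$. On any line through the center of this ball, $P(B)$ is a bounded rational function of one variable, so it extends analytically to the whole line. Hence \eqref{eq:mgf} holds on every such line, and so on all of $\Omega$. Each of the finitely many sets $S$ therefore separates either for all $B$ or only for a null set of $B$.
\end{proof}

The search only meets models $(B_W,\be_W)$ with $W$ a union of blocks. Applying Proposition~\ref{pr:generic} to each of them shows that Corollary~\ref{co:search} also holds under componentwise non-Gaussianity, for all $B$ outside a null set.

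\section{Counterexamples}
\label{se:examples}

Each of the three models below has non-Gaussian $e_i$ and no vanishing correlation or partial correlation. It therefore meets the hypotheses of \cite[Lemma~3]{KBSW10}, and it violates the conclusion. In the first two, $f,d_1,d_2$ are independent uniform signs and the only block is $\{1,2\}$.

First, $B_{S,\bar S}=0$ does not give independence when $S$ cuts a block. Let $e_i=f+d_i$, $x_1=e_1$, $x_2=x_1+e_2$ and $S=\{1\}$. The residual $d_2+(f-d_1)/2$ is odd exactly when $x_1\neq0$, so it depends on $x_1$.

Second, independence does not give $B_{S,\bar S}=0$ when $S$ cuts a divisible block. Let $e_1=-d_2$, $e_2=d_1+d_2$, $x_1=x_2+e_1$ and $x_2=e_2$. Then $x_1=d_1$ is independent of the residual $d_2$, although $b_{12}=1$.

Third, the exceptional set in Proposition~\ref{pr:generic} can contain correlation-faithful models. Let $g,g'$ be standard Gaussian and $u,v$ uniform on $[-3,3]$, all independent. Take the blocks $\{1,2\}$ and $\{3,4\}$, the influences $\be=(g+u,\;g-u,\;g'+v,\;g'-v)^T$, and
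\[
x_1=e_1,\quad x_2=e_2,\quad x_3=\tfrac12(x_1+x_2)+e_3,\quad x_4=\tfrac12(x_1+x_2)+e_4 .
\]
Each $e_i$ is non-Gaussian, since its characteristic function has zeros. The residual of $e_2$ on $e_1$ is $\rho=(3g-u)/2$, and $\operatorname{cov}(e_1^2,\rho^2)$ is a quarter of the fourth cumulant of $u$, which is nonzero. By symmetry, both blocks are indivisible. The covariance matrix of $\bx$ is
\[
\begin{bmatrix}4&-2&1&1\\-2&4&1&1\\1&1&5&-1\\1&1&-1&5\end{bmatrix}.
\]
Up to the symmetries $1\leftrightarrow2$ and $3\leftrightarrow4$, the partial covariances are
\begin{gather*}
\sigma_{12\cdot3}=-\tfrac{11}{5},\quad \sigma_{12\cdot34}=-\tfrac52,\quad
\sigma_{34\cdot1}=-\tfrac54,\quad \sigma_{34\cdot12}=-2,\\
\sigma_{13\cdot2}=\tfrac32,\quad \sigma_{13\cdot4}=\tfrac65,\quad \sigma_{13\cdot24}=\tfrac{36}{19},
\end{gather*}
and none vanishes. For $S=\{3,4\}$, the spaces $U=\spn(g+g',v)$ and $U^\perp=\spn(g-g',u)$ are independent. So $S$ separates $\bx$, although $B_{S,\bar S}\ne0$. In fact,
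\[
x_{3,4}=(g+g')\pm v,\qquad x_{1,2}=\tfrac14(x_3+x_4)+\bigl(\tfrac12(g-g')\pm u\bigr)
\]
is a model of the same kind with the blocks reversed. No method can recover the order from this distribution.

\section{Conclusions}
\label{se:conclusion}

The GroupLiNGAM criterion follows from one maximum argument. In the absence of Gaussian directions, projections that split the variables into independent parts commute, and the triangular form of the model turns this into exogeneity. The same argument covers componentwise non-Gaussian influences outside a null set of connection strengths, which can be nonempty. All our statements concern the population distribution. We have not addressed finite samples or the approximate algorithm of \cite{KBSW10} for large graphs.

{\small
\begin{thebibliography}{99}

\bibitem{DL95}
N.~Delfosse and P.~Loubaton, \emph{Adaptive blind separation of independent sources: a deflation approach}, Signal Processing \textbf{45} (1995), 59--83.

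\bibitem{Don81}
D.~Donoho, \emph{On minimum entropy deconvolution}, Applied Time Series Analysis II, Academic Press, 1981, pp.~565--608.

\bibitem{EH12}
D.~Entner and P.~O.~Hoyer, \emph{Estimating a causal order among groups of variables in linear models}, arXiv:1207.1977, 2012.

\bibitem{For26}
P.~Forr\'e, \emph{Foundations of independent component analysis}, arXiv:2608.13229, 2026.

\bibitem{GTW95}
E.~Gabetta, G.~Toscani, and B.~Wennberg, \emph{Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation}, J. Stat. Phys. \textbf{81} (1995), 901--934.

\bibitem{GJT02}
T.~Goudon, S.~Junca, and G.~Toscani, \emph{Fourier-based distances and Berry--Esseen like inequalities for smooth densities}, Monatsh. Math. \textbf{135} (2002), 115--136.

\bibitem{GT12}
H.~W.~Gutch and F.~J.~Theis, \emph{Uniqueness of linear factorizations into independent subspaces}, J. Multivariate Anal. \textbf{112} (2012), 48--62.

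\bibitem{Hub85}
P.~J.~Huber, \emph{Projection pursuit}, Ann. Statist. \textbf{13} (1985), 435--475.

\bibitem{JBB26}
A.~Jha, M.~Besserve, and S.~Buchholz, \emph{Linear independent component analysis via optimal transport}, arXiv:2607.14081, 2026.

\bibitem{KBSW10}
Y.~Kawahara, K.~Bollen, S.~Shimizu, and T.~Washio, \emph{GroupLiNGAM: Linear non-Gaussian acyclic models for sets of variables}, arXiv:1006.5041, 2010.

\bibitem{LAH26}
F.~Laplante, C.~Ambroise, and P.~Humbert, \emph{Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian}, arXiv:2607.12832, 2026.

\bibitem{SHHK06}
S.~Shimizu, P.~O.~Hoyer, A.~Hyv\"arinen, and A.~Kerminen, \emph{A linear non-Gaussian acyclic model for causal discovery}, J. Mach. Learn. Res. \textbf{7} (2006), 2003--2030.

\bibitem{SIS11}
S.~Shimizu, T.~Inazumi, Y.~Sogawa, A.~Hyv\"arinen, Y.~Kawahara, T.~Washio, P.~O.~Hoyer, and K.~Bollen, \emph{DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model}, J. Mach. Learn. Res. \textbf{12} (2011), 1225--1248.

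\bibitem{The04}
F.~J.~Theis, \emph{A new concept for separability problems in blind source separation}, Neural Computation \textbf{16} (2004), 1827--1850.

\end{thebibliography}}

\end{document}
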